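\documentclass[11pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\nb}{\bar n}

\title{Control sets on maximal compact subgroups\\ through the Bruhat decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $S$ be a semigroup with interior points in a connected noncompact semisimple Lie group $G=KAN$ with finite center. Patr\~ao and dos Santos labelled the control sets of $S$ on $K\simeq G/AN$ by the extended Weyl group, identified their transitivity sets with sets of fixed points of regular elements in the interior of $S$, and counted them. We give a short proof of these three theorems from the Iwasawa and Bruhat decompositions. Its main step is to cancel the two unipotent factors of a Bruhat cell by elements of the semigroup. No earlier result on control sets is assumed, and the description and count of the control sets on the maximal flag manifold, due to San Martin and Tonelli, are recovered along the way. The argument also determines the order between the control sets on $K$.
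\end{abstract}

\noindent\textbf{Keywords:} Control sets, semigroups, semisimple Lie groups, Bruhat decomposition

\smallskip
\noindent\textbf{MSC Classification:} 22E46, 22F30, 93B05

\section{Introduction}

This paper concerns a semigroup $S$ with nonempty interior in a connected noncompact semisimple Lie group $G$ with finite center. An Iwasawa decomposition $G=KAN$ makes $S$ act on $K\simeq G/AN$ and on the maximal flag manifold $\F=K/M$, where $M$ centralizes $A$ in $K$. The control sets on $\F$ were described by San Martin \cite{sm93} and by San Martin and Tonelli \cite{smt}. They are labelled by the Weyl group $W$, their transitivity sets consist of fixed points of regular elements, and they correspond to the cosets of a subgroup $W(S)$. Their order was found in \cite{sm98}. On $K$, the invariant control sets of a connected semigroup were described in \cite{sms}; see \cite{gr} for related results on Zariski dense semigroups. The general description on $K$ is due to Patr\~ao and dos Santos \cite{ps}. Assuming that $G$ has a complexification, they label the control sets by a finite extension $U$ of $W$, and show that the transitivity set with label $u$ is the set of fixed points of type $u$. They also prove that the number of control sets is the number of invariant ones times the number of control sets on $\F$ (see \cite{ps}, Theorems 3.21, 3.23 and 3.25). Their proof, the only one we know of, lifts the theorem of \cite{smt} by means of the theory of semigroups on fiber bundles of \cite{msm0,msm1} and of a system of canonical objects attached to $G$. In the sequel \cite{ps2} they show that the control sets correspond to the cosets of a subgroup $U(S)$ of $U$, and they partially determine their order.

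Here we prove the three theorems of \cite{ps} directly (see Theorems \ref{thm:description} and \ref{thm:number}). One may take $S$ open. Suppose that the Weyl chambers $gA^+g^{-1}$ and $g'A^+g'^{-1}$ both meet $S$, and that $u\in K$ normalizes $A$. The proof rests on the implication
\[
g'^{-1}Sg \text{ meets } N^-uAN \quad\Longrightarrow\quad g'^{-1}Sg \text{ meets } uA .
\]
The isotropy group of every point $uAN$ lies between $A$ and $N^-AN$. Hence $S$ carries the point $guAN$ to the point $g'uAN$ exactly when $g'^{-1}Sg$ meets $A$, a condition in which $u$ does not appear. This gives the labelling. With $g=g'$, the same implication tells which Bruhat cells meet the semigroup, and this gives the count. The bundle theory, the canonical objects and the complexification are not needed, and the description and count of the control sets on $\F$ become consequences of the proof. We also recover the subgroup $U(S)$, and we find that the sufficient condition for the order given in Theorem 1.3 of \cite{ps2} is necessary as well (see Proposition \ref{prop:cosets}). We do not discuss the supplementary result of \cite{ps} on connected semigroups.

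Several of the devices used below are borrowed. Finding regular elements in an isotropy group and among the products $sh^kt$, as in Proposition \ref{prop:fixed}, goes back to \cite{sm93,smt}. Compactness of $M$ is used as in Proposition 3.1 of \cite{ps}. Contracting $N$ and $N^-$ by a regular element of $S$ is standard in the subject, and Lemma 3.20 of \cite{ps} combines it with a factorization of $uNu^{-1}$, in two limit arguments on $K$. The simplification comes from performing this contraction once, inside the group and on both sides. The resulting criterion is a statement about the action on $G/A$. In this respect it is close to the work of do Rocio, San Martin and Verdi \cite{rsv}, who describe the control sets on regular adjoint orbits by fixed points.

The paper is arranged as follows. Section \ref{sec:prelim} contains the elementary facts on control sets, with proofs, and the Lie theory that we quote. In Section \ref{sec:main} we compare the actions on $K$ and on $\F$, prove the implication above, and then describe and count the control sets. We finish with the semigroup of positive matrices in $\mathrm{Sl}(n,\R)$.

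\section{Preliminaries}\label{sec:prelim}

Throughout the paper, $G$ is a connected noncompact semisimple Lie group with finite center and $S\subset G$ is a semigroup whose interior $S^\circ$ is nonempty.

\subsection{Semigroups and control sets}

Let $X$ be a homogeneous space of $G$. The products $SS^\circ$ and $S^\circ S$ lie in $S^\circ$, and the sets $S^\circ x$ and $(S^\circ)^{-1}x$ are open for all $x\in X$. We write $x\preceq y$ if $y\in S^\circ x$, and $x\sim y$ if $x\preceq y\preceq x$. A point $x$ is \emph{self-accessible} if $x\preceq x$. The \emph{control set} of a self-accessible point $x$ is
\[
D=\{y\in X: y\in\cl(Sx) \text{ and } x\in \cl(Sy)\}.
\]
As in \cite{ps}, only sets of this form are called control sets. Distinct control sets are disjoint, because the relation $y\in\cl(Sx)$ is transitive. The self-accessible points of $D$ form its \emph{transitivity set} $D_0$. We call $D$ \emph{invariant} if $SD\subset D$, and we write $D\leq D'$ if $x\preceq x'$ for some $x\in D_0$ and $x'\in D'_0$. The next two lemmas are well known.

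\begin{lemma}\label{lem:control}
If $X$ is compact, then it has a self-accessible point. For any $X$, the control set $D$ of a self-accessible point $x$ has the following properties.
\begin{enumerate}
\item $D=\cl(S^\circ x)\cap (S^\circ)^{-1}x$, and $D_0$ is the open set $\{y: y\sim x\}$.
\item $D$ is invariant if and only if $x\preceq y$ implies $y\preceq x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use repeatedly that
\begin{equation}\label{eq:closure}
z\in\cl(Sy) \text{ and } z\preceq z' \quad\Longrightarrow\quad y\preceq z',
\end{equation}
which holds because the neighborhood $(S^\circ)^{-1}z'$ of $z$ meets $Sy$.

If $X$ is compact, take a minimal nonempty closed $S$-invariant set $Y$, a point $z\in Y$ and a point $y\in S^\circ z$. Then $z\in Y=\cl(Sy)$, so $y\preceq y$ by \eqref{eq:closure}.

For item 1, we have $Sx=S^\circ x$ since $x\in S^\circ x$. By \eqref{eq:closure}, $x\in\cl(Sy)$ is equivalent to $y\preceq x$. If $y$ is self-accessible, then in the same way $y\in\cl(Sx)$ is equivalent to $x\preceq y$. As every $y\sim x$ is self-accessible, both formulas follow.

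The condition in item 2 is necessary by item 1. Suppose that it holds, and take $y\in\cl(Sx)$ and $z\in S^\circ y$. By \eqref{eq:closure} we have $x\preceq z$, and hence $y\preceq z\preceq x$. Thus $D=\cl(Sx)$, which is invariant.
\end{proof}

So $S$ and $S^\circ$ have the same control sets, transitivity sets and invariant control sets. \emph{From now on we replace $S$ by $S^\circ$, and thus assume that $S$ is open.}

\begin{lemma}\label{lem:compact}
A nonempty open subsemigroup $T$ of a compact Lie group is a subgroup, and it contains the identity component.
\end{lemma}

\begin{proof}
Let $t\in T$. By compactness, $t^{k_j}\to 1$ for some $k_j\to\infty$. Hence $t^{1-k}\in T$ for some $k\geq 3$, and $t^{-1}=t^{1-k}t^{k-2}\in T$. An open subgroup contains the identity component.
\end{proof}

\subsection{Homogeneous spaces and Bruhat cells}

Fix an Iwasawa decomposition $G=KAN$, with open positive chamber $A^+\subset A$ and opposite unipotent group $N^-$. By a \emph{regular element} we mean a conjugate of an element of $A^+$. Let $M$ and $M_*$ be the centralizer and the normalizer of $A$ in $K$. These compact groups have the same identity component $M_0$, and we consider the finite groups
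\[
U=M_*/M_0,\qquad C=M/M_0,\qquad W=M_*/M=U/C .
\]
When an object depends on $u\in M_*$ only through its class in $U$ or in $W$, we index it by $u$ or by that class, as convenient.

Let $b_0$ and $p_0$ be the origins of $G/AN\simeq K$ and of $\F=G/MAN$. For $u\in M_*$ put $N_u=uNu^{-1}$, so that $ub_0$ has isotropy group $AN_u$. We quote the following classical facts (see \cite{knapp}, Chapters VI and VII, and, for the closures of the cells, \cite{bt}, Section 3, or \cite{dkv}).
\begin{enumerate}
\item[(a)] If $h\in A^+$, $n\in N$ and $\nb\in N^-$, then $h^{-k}nh^k\to 1$ and $h^k\nb h^{-k}\to 1$ as $k\to\infty$.
\item[(b)] The union of the chambers $u^{-1}A^+u$, $u\in M_*$, is dense in $A$.
\item[(c)] $G=N^-M_*AN$, and $N^-MAN$ is dense in $G$.
\item[(d)] $\F$ is the disjoint union of the cells $Nwp_0$, $w\in W$. The closure of a cell is the union of that cell with cells of smaller dimension.
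\end{enumerate}
The next lemma is also classical, and one argument proves both of its parts.

\begin{lemma}\label{lem:Nu}
If $u\in M_*$ and $h\in A^+$, then $N_u\subset N^-N$ and $hN_u=\{nhn^{-1}:n\in N_u\}$.
\end{lemma}

\begin{proof}
It suffices to show that the maps
\[
(N_u\cap N^-)\times(N_u\cap N)\to N_u,\ \ (\nb,n)\mapsto \nb n,
\qquad\text{and}\qquad
N_u\to N_u,\ \ n\mapsto h^{-1}nhn^{-1},
\]
are onto. The Lie algebra of $N_u$ is a sum of root spaces, and $\Ad(h^{-1})-1$ is invertible on each of them. So both maps have invertible differential at the identity, and both images contain a neighborhood of $1$ in $N_u$. Both images are also stable under conjugation by $A$. By (a), every element of $N_u$ has $A$-conjugates arbitrarily close to $1$, so it lies in both images.
\end{proof}

\section{Main Results}\label{sec:main}

We now study the action of the open semigroup $S$ on $K\simeq G/AN$. Control sets on this space are denoted by $\DD$, and control sets on $\F$ by $\CC$.

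\subsection{Projection onto the maximal flag manifold}

The group $M$ acts on $G/AN$ on the right by $(gb_0)m=gmb_0$, and its orbits are the fibers of the projection $\pi:G/AN\to\F$. This action commutes with that of $G$. Hence it permutes the control sets, respecting transitivity sets and invariance.

\begin{lemma}\label{lem:fiber}
Let $x,y\in G/AN$.
\begin{enumerate}
\item If $\pi(x)$ is self-accessible, then so is $x$, and $x\sim xm$ for all $m\in M_0$.
\item If $x\preceq y$ and $\pi(y)\preceq\pi(x)$, then $x\sim y$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $\pi(x)$ is self-accessible, so the open subsemigroup $T=\{m\in M: x\preceq xm\}$ of $M$ is nonempty. By Lemma \ref{lem:compact}, it is a group containing $M_0$. For $m\in T$ we therefore have $x\preceq xm^{-1}$, that is, $xm\preceq x$. This proves item 1. In item 2, we have $y\preceq xm$ for some $m\in M$. Then $m\in T$, so $y\preceq xm\preceq x$.
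\end{proof}

By item 1, $M_0$ preserves each control set and each transitivity set. Thus $C$ acts on the set of control sets.

\begin{proposition}\label{prop:projection}
The transitivity sets on $\F$ are exactly the images of the transitivity sets on $G/AN$. If $\pi(\DD_0)=\CC_0$, then the control sets contained in $\pi^{-1}(\CC)$ are the sets $\DD c$, $c\in C$.
\end{proposition}

\begin{proof}
Let $\DD$ be a control set, let $x\in\DD_0$, and let $\CC$ be the control set of $\pi(x)$. By Lemma \ref{lem:fiber}(1), every control set on $\F$ arises in this way. Equivariance and continuity give $\pi(\DD)\subset\CC$ and $\pi(\DD_0)\subset\CC_0$. Each point of $\CC_0$ equals $\pi(sx)$ for some $s\in S$, and then $sx\sim x$ by Lemma \ref{lem:fiber}(2). So $\pi(\DD_0)=\CC_0$.

The sets $\DD m$, $m\in M$, lie in $\pi^{-1}(\CC)$. If $\DD'\subset\pi^{-1}(\CC)$ is any control set, then $\pi(\DD'_0)=\CC_0$ by what we have just shown. Hence $\DD'$ contains some $xm$, and $\DD'=\DD m$.
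\end{proof}

\subsection{Fixed points of type $u$}

In this subsection we decide when two fixed points of the same type are equivalent, and we show that every self-accessible point is a fixed point of some type. For $g\in G$, let $S_g$ denote the open semigroup $g^{-1}Sg$.

\begin{definition}
Let $\Omega=\{g\in G: S_g\cap A^+\neq\emptyset\}$. For $g\in\Omega$ and $u\in M_*$, the set of \emph{fixed points of type $u$} determined by $g$ is $b_u(g)=guM_0b_0$.
\end{definition}

The points of $b_u(g)$ are fixed by the regular elements in $S\cap gA^+g^{-1}$, so they are self-accessible. Note that $\Omega M=\Omega$. In the notation of \cite{ps}, where $B=M_0A$, we have $\mathcal{B}(S)=\Omega/B$ and $b_u(gB)=b_u(g)$. The following lemma is the main step.

\begin{lemma}\label{lem:cancel}
Let $g,g'\in\Omega$ and $u\in M_*$.
\begin{enumerate}
\item $S_g$ meets $nA$ for every $n\in N$, and it meets $A\nb$ for every $\nb\in N^-$.
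\item If $g'^{-1}Sg$ meets $N^-uAN$, then it meets $uA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $h\in S_g\cap A^+$ and write
\[
nh^{k+1}=h^k\,(h^{-k}nh^k\,h),\qquad h^{k+1}\nb=(h\,h^k\nb h^{-k})\,h^k .
\]
By (a), the factors in parentheses tend to $h$, so they lie in $S_g$ for large $k$. This proves item 1.

Now let $\nb uan\in g'^{-1}Sg$. Multiply it on the left by an element of $S_{g'}\cap A\nb^{-1}$ and on the right by an element of $S_g\cap n^{-1}A$. The product is still in $g'^{-1}Sg$, and it lies in $AuA=uA$.
\end{proof}

\begin{proposition}\label{prop:criterion}
If $g,g'\in\Omega$ and $u\in M_*$, then $gub_0\preceq g'ub_0$ if and only if $g'^{-1}Sg$ meets $A$. In particular, $gub_0\sim g'ub_0$ if and only if $gb_0\sim g'b_0$.
\end{proposition}

\begin{proof}
The relation $gub_0\preceq g'ub_0$ says that $g'^{-1}Sg$ meets the isotropy group $AN_u$. By Lemma \ref{lem:Nu} we have $A\subset AN_u\subset N^-AN$. Apply Lemma \ref{lem:cancel}(2) to the set $N^-AN$.
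\end{proof}

\begin{proposition}\label{prop:fixed}
Let $x,y\in G/AN$.
\begin{enumerate}
\item If $x$ is self-accessible, then $x\in\Omega ub_0$ for some $u\in M_*$. In particular, $\Omega\neq\emptyset$.
\item If $u\in M_*$, $y\in\Omega ub_0$ and $x\sim y$, then $x\in\Omega ub_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For any $g\in G$ and $u\in M_*$ we have
\begin{equation}\label{eq:regular}
S_g\cap A^+N_u\neq\emptyset\quad\Longrightarrow\quad gub_0\in\Omega ub_0 .
\end{equation}
Indeed, by Lemma \ref{lem:Nu}, $S_g$ then contains some $nhn^{-1}$ with $n\in N_u$ and $h\in A^+$. So $gn\in\Omega$, while $gnub_0=gub_0$.

Let $x=fb_0$ be self-accessible. Then $S_f\cap AN$ is a nonempty open subset of $AN$, and by (b) it meets $u^{-1}A^+uN$ for some $u\in M_*$. For $g=fu^{-1}$, the semigroup $S_g=uS_fu^{-1}$ meets $A^+N_u$, and $x=gub_0$. So \eqref{eq:regular} gives $x\in\Omega ub_0$. Such an $x$ exists by Lemma \ref{lem:control}, which completes item 1.

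For item 2, write $y=gub_0$ with $g\in\Omega$, and take $h\in S_g\cap A^+$. Choose $s,t\in S$ with $x=sy$ and $y=tx$. Since $ts$ fixes $y$, we have $g^{-1}tsg=an$ with $a\in A$ and $n\in N_u$. For every $k\geq1$, the semigroup $S_{sg}$ contains
\[
(sg)^{-1}\,\bigl(s\cdot gh^kg^{-1}\cdot t\bigr)\,(sg)=h^kan ,
\]
and $h^ka\in A^+$ for large $k$. By \eqref{eq:regular}, the point $x=sgub_0$ lies in $\Omega ub_0$.
\end{proof}

\begin{proposition}\label{prop:invariant}
Let $g\in\Omega$ and let $\DD$ be the control set of $gb_0$. The invariant control sets on $G/AN$ are exactly the sets $\DD m$, $m\in M$.
\end{proposition}

\begin{proof}
Let $y=fb_0$ be any point. By (c), the open set $g^{-1}Sf$ meets $N^-MAN$. So there are $\nb\in N^-$ and $m\in M$ such that
\[
y\preceq g\nb mb_0\preceq gmb_0 ,
\]
where the second relation holds because $S_g$ meets $A\nb^{-1}$. Hence an invariant control set meets some $\DD m$, and therefore equals it.

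We also see that $\pi(y)\preceq\pi(gb_0)$ for every $y$. By Lemma \ref{lem:fiber}(2), $gb_0\preceq y$ then implies $y\preceq gb_0$. By Lemma \ref{lem:control}(2), $\DD$ is invariant, and so are the sets $\DD m$.
\end{proof}

\subsection{Description of the control sets}

From now on $\DD$ is an arbitrary, but fixed, invariant control set on $G/AN$. Put
\[
\Omega_{\DD}=\{g\in\Omega: gb_0\in\DD_0\}.
\]
By Proposition \ref{prop:invariant}, for each $g\in\Omega$ there is $m\in M$ with $gm\in\Omega_{\DD}$. Thus $\Omega_{\DD}$ is nonempty and
\begin{equation}\label{eq:OmegaM}
\Omega=\Omega_{\DD}M .
\end{equation}
Our first theorem labels the control sets and describes their transitivity sets. It contains Theorems 3.21 and 3.23 of \cite{ps}. Its last item recovers the description of the control sets on $\F$ given in \cite{smt}.

\begin{theorem}\label{thm:description}
For each $u\in U$ there is a control set $\DD(u)$ on $G/AN$ with
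\[
\DD(u)_0=\bigcup_{g\in\Omega_{\DD}}b_u(g),
\]
and every control set on $G/AN$ is of this form. For $g\in\Omega$, the inclusions $b_1(g)\subset\DD_0$ and $b_u(g)\subset\DD(u)_0$ are equivalent. In addition, the following hold for $u\in U$ and $c\in C$.
\begin{enumerate}
\item $\DD(uc)=\DD(u)c$ and $\DD(cu)=\DD(u)u^{-1}cu$.
\item $\DD(1)=\DD$, and the invariant control sets are those with a label in $C$.
\item $\DD(cu)=\DD(u)$ is equivalent to $\DD c=\DD$.
\item If $w$ is the class of $u$ in $W$, then $\pi(\DD(u)_0)=\Omega wp_0$. This is the transitivity set of a control set $\CC(w)$ on $\F$, and every control set on $\F$ is of this form.
\end{enumerate}
\end{theorem}

\begin{proof}
We work with representatives $u\in M_*$ and $c\in M$. Fix $g_0\in\Omega_{\DD}$ and let $\DD(u)$ be the control set of $g_0ub_0$. By Proposition \ref{prop:criterion}, every $g\in\Omega$ satisfies
\begin{equation}\label{eq:label}
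gub_0\in\DD(u)_0\quad\Longleftrightarrow\quad gb_0\in\DD_0 .
\end{equation}
By Proposition \ref{prop:fixed}(2), $\DD(u)_0\subset\Omega ub_0$. Hence $\DD(u)_0=\Omega_{\DD}ub_0$. Since $M_0$ preserves transitivity sets, $\DD(u)$ depends only on the class of $u$ in $U$, and the two assertions about $b_u(g)$ follow. By Proposition \ref{prop:fixed}(1) and \eqref{eq:OmegaM}, every self-accessible point lies in $\Omega M_*b_0=\Omega_{\DD}M_*b_0$. So there are no other control sets.

Item 1 holds because $g_0ucb_0=(g_0ub_0)c$ and $cu=u(u^{-1}cu)$. Item 2 then follows from Proposition \ref{prop:invariant}. Item 3 is \eqref{eq:label} with $g=g_0c$. For item 4, we have $Mup_0=\{up_0\}$, so \eqref{eq:OmegaM} gives $\pi(\DD(u)_0)=\Omega_{\DD}up_0=\Omega up_0$. The rest is Proposition \ref{prop:projection}.
\end{proof}

\subsection{Number of control sets}

It remains to decide when two labels give the same control set. Define
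\[
U(S)=\{u\in U:\DD(u)=\DD\},\qquad W(S)=\{w\in W:\CC(w)=\CC(1)\}.
\]
For $u,v\in M_*$, write $u\leq v$ if $ub_0\in\cl(NvM_0b_0)$. This amounts to the inclusion $\cl(NuM_0b_0)\subset\cl(NvM_0b_0)$, so it is a relation on $U$, namely the extended Bruhat order of \cite{ps2}. In the next proposition, the subgroup property, the correspondence with cosets and the sufficient condition for the order are due to \cite{ps2}, Theorem 1.3. We prove them here as well.

\begin{proposition}\label{prop:cosets}
For each $g\in\Omega_{\DD}$, the set $L=\{l\in M_*: S_g\cap lA\neq\emptyset\}$ is a group, and $U(S)=L/M_0$. For $u,v\in U$ we have:
\begin{enumerate}
\item $\DD(v)\leq\DD(u)$ if and only if $lu\leq v$ for some $l\in U(S)$.
\item $\DD(u)=\DD(v)$ if and only if $U(S)u=U(S)v$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replacing $S$ by $S_g$ and translating the control sets by $g^{-1}$, we may assume that $g=1$. Then $\DD(u)$ is the control set of $ub_0$, for all $u\in M_*$. The set $L=M_*\cap SA$ is an open subsemigroup of $M_*$ containing $1$. By Lemma \ref{lem:compact}, it is a group containing $M_0$. An element of $S\cap lA$ sends $ub_0$ to $lub_0$. As $L$ is a group, it follows that
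\begin{equation}\label{eq:left}
\DD(lu)=\DD(u)\qquad\text{for all } l\in L,\ u\in M_* .
\end{equation}
Conversely, if $\DD(u)=\DD$, then $S$ meets $uAN$, so $u\in L$ by Lemma \ref{lem:cancel}(2). Thus $U(S)=L/M_0$. The same lemma and (c) give
\begin{equation}\label{eq:cells}
S\subset N^-LAN .
\end{equation}

Suppose that $\DD(v)\leq\DD(u)$, so that $ub_0=svb_0$ for some $s\in S$. By \eqref{eq:cells}, we can write $s=\nb l^{-1}an$ with $l\in L$. For $h\in A^+$, using that $A$ fixes $ub_0$ and $vb_0$, we get
\[
l\,(h^k\nb^{-1}h^{-k})\,ub_0=lh^k\nb^{-1}svb_0=(lh^kl^{-1})\,an\,vb_0\in Nvb_0 .
\]
By (a), the left side tends to $lub_0$. Hence $lu\leq v$. Conversely, let $lu\leq v$ with $l\in L$. By \eqref{eq:left}, $\DD(u)_0$ is an $M_0$-stable neighborhood of $lub_0$, so it contains a point $nvb_0$ with $n\in N$. Since $S$ meets $nA$, we have $vb_0\preceq nvb_0$. This proves item 1.

One direction of item 2 is \eqref{eq:left}. For the other, fix a control set and choose among its labels $v\in M_*$ one for which $\dim Nvp_0$ is least. It suffices to show that any other label $u$ of this control set lies in $Lv$. By item 1, $lup_0\in\cl(Nvp_0)$ for some $l\in L$. By \eqref{eq:left}, $lu$ is also a label. So (d) and the choice of $v$ force $lu=mv$ for some $m\in M$. Then $\DD(mv)=\DD(v)$, and Theorem \ref{thm:description}(3) gives $\DD(m)=\DD m=\DD$. Hence $m\in L$ and $u=l^{-1}mv\in Lv$.
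\end{proof}

Our second theorem counts the control sets. It contains Theorem 3.25 of \cite{ps}, and its second item is the count on $\F$ obtained in \cite{smt}. Let $C(S,u)$ be the stabilizer of $\DD(u)$ in $C$, and put $C(S)=C(S,1)$.

\begin{theorem}\label{thm:number}
Let $u,u'\in U$ have classes $w,w'\in W$.
\begin{enumerate}
\item $C(S,u)=u^{-1}C(S)u$, and $C(S,u)c\mapsto\DD(u)c$ is a bijection from $C(S,u)\backslash C$ onto the set of control sets contained in $\pi^{-1}(\CC(w))$.
\item $W(S)$ is a subgroup of $W$, and $\CC(w)=\CC(w')$ if and only if $W(S)w=W(S)w'$.
\item The number of control sets on $K$ is
\[
|C(S)\backslash C|\cdot|W(S)\backslash W| .
\]
The first factor is the number of invariant control sets on $K$, and the second is the number of control sets on $\F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Items 1 and 3 of Theorem \ref{thm:description} give $C(S,u)=u^{-1}C(S)u$. By Proposition \ref{prop:projection}, the control sets contained in $\pi^{-1}(\CC(w))$ form the $C$-orbit of $\DD(u)$. This proves item 1.

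It follows that $\CC(w')=\CC(w)$ if and only if $\DD(u')=\DD(uc)$ for some $c\in C$. By Proposition \ref{prop:cosets}, this means that $u'\in U(S)uC$. Taking $u=1$ shows that $W(S)$ is the image of $U(S)$ in $W$, and the general case then gives item 2.

So there are $|W(S)\backslash W|$ control sets on $\F$. Each control set on $K$ lies over exactly one of them, and over each of them there are $|C(S)\backslash C|$, by item 1. Finally, the invariant control sets on $K$ form the $C$-orbit of $\DD$, which has $|C(S)\backslash C|$ elements.
\end{proof}

When $C$ is abelian, as it is under the hypotheses of \cite{ps}, the group $C(S,u)$ depends only on $w$. It is then the group denoted there by $C(S,w)$.

\subsection{Example}

\begin{example}
Let $G=\mathrm{Sl}(n,\R)$, $n\geq2$, with its usual Iwasawa decomposition, and let $S$ consist of the matrices in $G$ whose entries are all positive. Here $U=M_*$ is the group of signed permutation matrices of determinant one, and $C$ is its diagonal subgroup. Let $e_1,\dots,e_n$ be the standard basis, let $e=(e_1+\dots+e_n)/\sqrt n$, and choose $g\in\mathrm{SO}(n)$ with $ge_1=e$.

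Take $h\in A^+$, whose largest entry is $h_{11}$. If $u\in U$ fixes $e_1$, then $h_{11}^{-k}\,guh^kg^{-1}$ tends to the positive matrix $ee^{T}$. So $uh^k\in S_g$ for large $k$. In particular $g\in\Omega$, and we let $\DD$ be the control set of $gb_0$. Conversely, if $ua\in S_g$ with $u\in U$ and $a\in A$, then
\[
0<\langle guag^{-1}e,e\rangle=a_{11}\langle ue_1,e_1\rangle ,
\]
so $ue_1=e_1$. By Proposition \ref{prop:cosets}, $U(S)$ is the stabilizer of $e_1$ in $U$, and hence $C(S)=U(S)\cap C$ is its stabilizer in $C$. The orbits of $e_1$ under $U$ and $C$ are $\{\pm e_1,\dots,\pm e_n\}$ and $\{\pm e_1\}$. Therefore $S$ has $2n$ control sets on $\mathrm{SO}(n)$, two of which are invariant, and $n$ control sets on $\F$. For $n=2$ and $n=3$ this agrees with Examples 3.27 and 3.28 of \cite{ps}.
\end{example}

\end{document}
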